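\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs,hyperref}
\usepackage[noend,ruled,linesnumbered]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Solve}{\textnormal{\textsc{Solve}}}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{An All-or-Nothing Threshold for Balanced Performance Fairness in Private Convex Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{An All-or-Nothing Threshold for Fairness in Private Convex FL}
\institute{}
\maketitle

\begin{abstract}
Federated learning (FL) is often asked to protect every record and to serve all clients equally well. The FedFDP algorithm pursues both goals and measures unfairness by the variance $\Psi$ of the client losses, but its analysis leaves open how small $\Psi$ can be made. We answer this question for a fixed number of clients with $n$ records each, convex Lipschitz training losses in dimension $d$, and $\rho$-concentrated differential privacy against an untrusted server. Let $m=n\sqrt\rho$, with $\rho\le1$ and $\log m\lesssim d\le m^2$. The answer depends on a heterogeneity margin $\Lambda$, which is positive exactly when a perfectly fair Pareto-optimal model exists robustly. At margins below a constant times $\sqrt d/m$, every private protocol has worst-case $\E\Psi=\Omega(1)$. At margins above a larger constant times $\sqrt d/m$, a new algorithm attains $\E\Psi=O(\log^2m/m^2)$, independently of $d$, and $\Omega(1/m^2)$ is necessary even at a constant margin. For smooth, strongly convex losses with an interior optimum and $d\gg m$, the threshold moves to $d/m^2$ up to logarithms. Above it, a second algorithm reduces $\E\Psi$ to the variance left by a single noisy loss upload, and the leading constant is optimal as $\rho\to0$ and $m\to\infty$.
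\end{abstract}

\section{Introduction}\label{sec:intro}

In federated learning (FL)~\cite{mcmahan}, several clients train one model while their records stay where they were collected. Because the clients hold different data, a model with small average loss may still serve some of them poorly. \emph{Balanced performance fairness}~\cite{qffl} therefore asks that the shared model perform about equally well for everyone.

The messages exchanged in training must also protect the records, and differential privacy (DP) is the standard way to guarantee this. However, the noise that DP requires can harm some groups more than others~\cite{bagdasaryan,tran}. The general bounds available for the fairness of a privately trained shared model grow with its dimension~\cite{mangold,zhou}.

Ling et al.~\cite{fedfdp} combined the two requirements in FedFDP. Each client uploads a noisy gradient step and a noisy loss value to an untrusted server, and unfairness is measured by the variance $\Psi$ of the client losses. Their first goal is to make $\Psi$ as small as possible, and their experiments suggest a trade-off among fairness, privacy and accuracy. Their theory concerns the average loss and gives no bound on $\Psi$. Finding the best possible $\Psi$ raises two challenges. First, $\Psi$ need not be convex when the losses are. Minimizing the largest loss is convex, but an approximate minimizer may leave some clients far below the others. Second, private convex optimization has an unavoidable error that grows with the dimension~\cite{bst}. A dimension-free bound must therefore equalize the losses much more precisely than they can be minimized.

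We show that the answer is governed by a \emph{heterogeneity margin} $\Lambda$: the least amount by which the optimal worst-client loss drops when one client is removed. If $\Lambda>0$, then without privacy the best model for the worst client has $\Psi=0$. With privacy, everything depends on whether $\Lambda$ exceeds the error of private optimization, and \emph{more} heterogeneity makes fairness easier.

Consider $N$ clients with $n$ records each, convex Lipschitz training losses in $\R^d$, and $\rho$-concentrated DP with $\rho\le1$. Put $m=n\sqrt\rho$. For fixed $N$ and $\log m\lesssim d\le m^2$, our contributions are the following.

\begin{enumerate}
\item We give an algorithm, FedPeel, that attains $\E\Psi=O(\log^2m/m^2)$ whenever $\Lambda\ge C\sqrt d/m$. Its worst-client loss is at the same time within $O((\sqrt d+\log m)/m)$ of optimal.
\item We prove that this condition is tight up to a constant. At margin $c\sqrt d/m$, every private protocol with an untrusted server has $\E\Psi=\Omega(1)$ on some dataset, regardless of its number of rounds or its accuracy.
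\item For smooth, strongly convex losses as in~\cite{fedfdp}, with an interior optimum and $d\gg m$, we locate the threshold at $d/m^2$ up to logarithms. Below it the optimal $\E\Psi$ is $\tilde\Theta(d^2/m^4)$. Above it a second algorithm, FedChord, attains $(1+o(1))(1-1/N)/(2m^2)$ in $O(\log m)$ rounds, using only loss and gradient uploads.
\item We prove that no protocol improves on this last value, including its constant, as $\rho\to0$ and $m\to\infty$.
\end{enumerate}

Section~\ref{sec:problem} states the problem. Sections~\ref{sec:peel} and~\ref{sec:chord} present the two algorithms, Section~\ref{sec:lower} gives the lower bounds and the resulting thresholds, and Section~\ref{sec:privacy} verifies privacy. Sections~\ref{sec:limits} and~\ref{sec:conclusion} discuss limitations and conclude. Appendix~\ref{sec:appendix} contains the remaining proofs, and Appendix~\ref{sec:related} reviews earlier work and the sources of our techniques.

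\section{Problem Formulation}\label{sec:problem}

We adopt the three goals of~\cite{fedfdp}, with utility measured by the loss.
\begin{itemize}
\item \textbf{Goal 1 (Fairness):} output a model with small $\Psi$, defined in Equation~\eqref{eq:psi}.
\item \textbf{Goal 2 (Privacy):} protect each record from the server, as in Definition~\ref{def:dp}.
\item \textbf{Goal 3 (Utility):} keep the largest client loss close to its minimum.
\end{itemize}
Our algorithms pursue all three goals. Our lower bounds hold even if Goal~3 is dropped. Throughout, $c$ and $C$ are positive constants that may change from line to line. They are absolute unless stated otherwise.

\subsection{Fairness in FL}

Each of $N\ge2$ clients holds a dataset $D_i$ of $n$ records. Models lie in the closed unit ball $\W\subset\R^d$. The per-record losses $F_i(w,\xi)$ are public functions, and $F_i(w)=\frac1n\sum_{\xi\in D_i}F_i(w,\xi)$. With $F=\frac1N\sum_iF_i$, define
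\begin{equation}\label{eq:psi}
\Psi(w)=\frac1N\sum_{i=1}^N\big(F_i(w)-F(w)\big)^2,\qquad \gap(w)=\max_iF_i(w)-\min_iF_i(w).
\end{equation}
Then $\gap^2/(2N)\le\Psi\le\gap^2/4$. Bounded Lipschitz convex losses can be rescaled to satisfy the following assumption, which is in force throughout.

\begin{assumption}\label{ass:convex}
Each $F_i(\cdot,\xi)$ is convex on $\W$, with a fixed choice of subgradients of norm at most $1$. Moreover, $|F_i(w,\xi)|\le3$ and $|F_i(w,\xi)-F_i(w,\xi')|\le1$ for all $w,\xi,\xi'$.
\end{assumption}

For a compact convex $X\subseteq\W$ and a nonempty $S\subseteq[N]$, let
\[
v(X,S)=\min_{w\in X}\max_{i\in S}F_i(w),\qquad v^*=v(\W,[N]).
\]
A model $w^\circ$ that attains $v^*$ is a \emph{min-max model}.

\begin{definition}[Heterogeneity margin]\label{def:margin}
$\Lambda=\min_i\big[v^*-v(\W,[N]\setminus\{i\})\big]$.
\end{definition}

The margin is a leave-one-out relative of the heterogeneity measure $\Gamma=\min F-\frac1N\sum_i\min F_i$ used in~\cite{fedfdp}. If $N=2$ and a minimizer of $F$ is perfectly fair, then $\Gamma$ is the mean of the two differences in Definition~\ref{def:margin}, and $\Lambda$ is the smaller one. The next proposition shows that $\Lambda>0$ is exactly the case in which, without privacy, perfect fairness and Pareto optimality are robustly compatible.

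\begin{proposition}\label{prop:margin}
(i) If $\Lambda>0$, every min-max model has $F_i(w^\circ)=v^*$ for all $i$ and is Pareto optimal.
(ii) Adding to the $F_i$ constants from an interval of length $\eta$ changes $\Lambda$ by at most $\eta$.
(iii) If $\Lambda=0$, there is an arbitrarily small shift of this kind after which every model with $\Psi=0$ is Pareto dominated.
\end{proposition}

\begin{proof}
(i) If $F_i(w^\circ)<v^*$, a short step towards a model attaining $v(\W,[N]\setminus\{i\})$ brings every loss below $v^*$, which is impossible. A model dominating $w^\circ$ would also be a min-max model, so it would have the same losses.
(ii) Each $v(\W,S)$ moves by an amount in that interval.
(iii) Choose $i$ with $v(\W,[N]\setminus\{i\})=v^*$ and lower $F_i$ slightly. A model with equal losses still has all of them at least $v^*$, so $w^\circ$ dominates it. \qed
\end{proof}

\subsection{DP Guarantee in FL}

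A \emph{protocol} is a finite sequence of messages. A client's message depends on its data, its own randomness and the earlier messages. The server's messages, including the output $\hat w\in\W$, depend on its randomness and the earlier messages. As in~\cite{fedfdp,lowy}, there is no secure aggregation, and privacy is at the level of records.

\begin{definition}[Concentrated DP~\cite{bun,mironov}]\label{def:dp}
A protocol is \emph{$\rho$-private} if the laws $P,P'$ of its transcript satisfy $D_\alpha(P\|P')\le\rho\alpha$ for all $\alpha>1$ whenever one record is replaced by another. Here $D_\alpha$ is the R\'enyi divergence.
\end{definition}

We always assume $\rho\le1$ and $m=n\sqrt\rho\ge2$. We use the following facts from~\cite{bun}. Budgets add under adaptive composition. Replacing $k$ records gives $D_\alpha\le k^2\rho\alpha$. Adding Gaussian noise of standard deviation $s$ to a statistic of $\ell_2$-sensitivity $\Delta$ costs $\Delta^2/(2s^2)$. Finally, $\rho$-privacy implies $(\rho+2\sqrt{\rho\ln(1/\delta)},\delta)$-DP.

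\textbf{Uploads.} Our algorithms use two kinds of client message at a broadcast model $w\in\W$.
\begin{itemize}
\item A \emph{loss upload at level $s$} is $F_i(w)+\mathcal N(0,s^2)$. It costs $1/(2n^2s^2)$.
\item A \emph{full upload at level $s$} also contains $\nabla F_i(w)+\mathcal N(0,s^2I)$. It costs $5/(2n^2s^2)$.
\end{itemize}
Suppose every client spends its entire budget on one loss upload. The variance of the $N$ noise values, in the sense of Equation~\eqref{eq:psi}, then has expectation
\begin{equation}
\Psi_0=\frac{1-1/N}{2m^2}.
\end{equation}
This is the benchmark for all our results.

\section{FedPeel: Equalizing Convex Losses}\label{sec:peel}

FedPeel is built from a standard private solver for min-max problems. The error of the solver depends on the dimension of the set that it searches.

\begin{lemma}\label{lem:solve}
Let $X\subseteq\W$ be compact and convex, of dimension at most $k$, let $S\subseteq[N]$ be nonempty, and let $J\ge1$. There is a protocol $\Solve(X,S,J)$ of cost $\rho/J$ that returns a model $x\in X$, a probability vector $\pi$ on $S$ and a value $\hat v$. With probability at least $1-1/(Jm^2)$, they satisfy
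\begin{equation}\label{eq:solve}
\max_{i\in S}F_i(x)-\min_{w\in X}\sum_{i\in S}\pi_iF_i(w)\le\tau,\qquad|\hat v-v(X,S)|\le\tau,
\end{equation}
where $\tau=\tau(k,J)=C\sqrt{J(k+N+\ln(Jm))}/m\ge1/m$.
\end{lemma}

Set $J_0=2(N+1)$, $J_1=2N(2+\lceil\log_22m\rceil)$, $\tau_0=\tau(d,J_0)$ and $\tau_1=\tau(N,J_1)$.

\begin{algorithm}[!t]
\caption{FedPeel}\label{alg:peel}
$x_0\leftarrow$ the model returned by $\Solve(\W,[N],J_0)$\label{ln:first}\;
$z_i\leftarrow$ the model returned by $\Solve(\W,[N]\setminus\{i\},J_0)$, for each $i\in[N]$\;
$X\leftarrow\conv\{x_0,z_1,\dots,z_N\}$ and $S\leftarrow[N]$\label{ln:hull}\;
\While{$|S|>1$\label{ln:while}}{
$(x,\pi,\hat v)\leftarrow\Solve(X,S,J_1)$\;
Remove from $S$ a client $j$ with the largest weight $\pi_j$\;
Write $X^t=\conv\{tx+(1-t)z_i:i\in S\}$, and write $\hat V(t)$ for the value returned by a call to $\Solve(X^t,S,J_1)$\;
\eIf{$\hat V(0)\le\hat v+7\tau_1$}{$t\leftarrow0$\;}{
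Bisect $[0,1]$ for at most $\lceil\log_22m\rceil$ steps. At the midpoint $t$, keep the right half if $\hat V(t)>\hat v+7\tau_1$, keep the left half if $\hat V(t)<\hat v+4\tau_1$, and stop otherwise\;}
$X\leftarrow X^t$, and $z_i\leftarrow tx+(1-t)z_i$ for $i\in S$\label{ln:last}\;
}
\Return the only point $\hat w$ of $X$\;
\end{algorithm}

Algorithm~\ref{alg:peel} has two phases.
\begin{enumerate}
\item \textbf{Leave-one-out models (lines~\ref{ln:first}--\ref{ln:hull}):} If $\Lambda>\tau_0$, then $z_i$ gives every client other than $i$ a loss below $v^*$. This is the only phase that pays for the dimension $d$.
\item \textbf{Peeling (lines~\ref{ln:while}--\ref{ln:last}):} By~\eqref{eq:solve}, a client with a large weight $\pi_j$ cannot lie far below the maximum at \emph{any} near-optimal point of $X$. Clients with tiny weights have no such guarantee. The server therefore sets the heaviest client aside. It then shrinks $X$ to a simplex on which the remaining clients alone have about the same min-max value. Repeating this makes each client the heaviest in turn.
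\end{enumerate}

\begin{theorem}[Fairness of FedPeel]\label{thm:peel}
Under Assumption~\ref{ass:convex}, suppose that $\Lambda\ge C\sqrt{N(d+\ln m)}/m$. With probability at least $1-m^{-2}$, FedPeel outputs $\hat w$ with
\[
\gap(\hat w)\le\frac{CN^3\ln m}{m},\qquad \max_iF_i(\hat w)-v^*\le\frac{C(\sqrt{Nd}+N^2\ln m)}{m}.
\]
In particular, $\E\Psi(\hat w)=O(N^6\ln^2m/m^2)$.
\end{theorem}

The bound on $\Psi$ contains neither $d$ nor $\Lambda$. The proof is in Appendix~\ref{app:peel}.

\section{FedChord: Further Exploiting Smoothness}\label{sec:chord}

We now add the curvature conditions of~\cite{fedfdp}, together with an interior optimum.

\begin{assumption}\label{ass:smooth}
Each $F_i$ is $L$-smooth and $\mu$-strongly convex on $\W$, and the min-max model satisfies $\|w^\circ\|\le1/2$.
\end{assumption}

FedChord takes a parameter $\theta\in(0,1/2]$ and saves a share $1-\theta$ of the budget for its last loss upload. Set $T_1=\lceil8(L/\mu)\ln m\rceil$, $T_2=\lceil\log_2m\rceil+1$, $T=T_1+T_2$, and
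\[
s=\frac1m\sqrt{\frac{5T}{2\theta}},\qquad s_*=\frac1{m\sqrt{2(1-\theta)}}.
\]

\begin{algorithm}[!t]
\caption{FedChord}\label{alg:chord}
$x\leftarrow0$\;
\For{$t=1,\dots,T_1$\label{ln:train}}{
Collect full uploads $(\tilde y_i,\tilde g_i)$ at $x$, at level $s$\;
$x\leftarrow\arg\min_{w\in\W}\big\{\max_i[\tilde y_i+\ip{\tilde g_i}{w-x}]+L\|w-x\|^2\big\}$\label{ln:prox}\;}
Collect full uploads $(\tilde y_i,\tilde g_i)$ at $x$, at level $s$, and freeze $\tilde g_1,\dots,\tilde g_N$\label{ln:freeze}\;
\For{$t=0,\dots,T_2-1$}{
Collect loss uploads $\tilde y_i$ at $x$, at level $s_*$ if $t=T_2-1$ and at level $s$ otherwise\;
$u_t\leftarrow$ the shortest vector for which $\tilde y_i+\ip{\tilde g_i}{u_t}$ is the same for all $i$\;
$x\leftarrow x+u_t$, provided that $u_t$ exists and $x+u_t\in\W$\label{ln:move}\;}
\Return $\hat w=x$\;
\end{algorithm}

Algorithm~\ref{alg:chord} also has two phases.
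\begin{enumerate}
\item \textbf{Training (lines~\ref{ln:train}--\ref{ln:prox}):} A noisy version of the gradient method for min-max problems~\cite{nesterov} brings $x$ close to $w^\circ$.
\item \textbf{Equalizing (lines~\ref{ln:freeze}--\ref{ln:move}):} The server solves $F_1=\dots=F_N$ by Newton's method with a frozen Jacobian, known as the chord method~\cite{kelley}. Gradient noise affects only the rate of contraction. The final residual is determined by the noise in the scalar uploads.
\end{enumerate}

\begin{theorem}[Fairness of FedChord]\label{thm:chord}
Suppose Assumptions~\ref{ass:convex} and~\ref{ass:smooth} hold. Let $\ell=\ln(Nm)$ and $\mathcal E=d/m^2+1/m$. There is a constant $C$, depending only on $\mu$ and $L$, with the following properties.
\begin{enumerate}
\item[(a)] If $\Lambda\ge C(\ell/\theta)^4\mathcal E$, then FedChord satisfies $\E\Psi(\hat w)\le(1+C\theta)\Psi_0$. Moreover, $\max_iF_i(\hat w)-v^*\le C\ell^2\mathcal E/\theta$ with probability at least $1-m^{-3}$.
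\item[(b)] If only $\Lambda>0$, a variant with no uploads after line~\ref{ln:freeze} has $\gap(\hat w)\le C\ell^2\mathcal E$ with probability at least $1-m^{-3}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:chord}.

\section{Finding the Optimal Level of Fairness}\label{sec:lower}

This section gives three lower bounds, proved in Appendices~\ref{app:below} and~\ref{app:floor}, and combines them with the two algorithms.

\subsection{Lower Bounds}

The first bound shows that when the margin falls short of the condition in Theorem~\ref{thm:peel} by a factor depending only on $N$, no vanishing bound on $\Psi$ is possible.

\begin{theorem}[Convex losses below the threshold]\label{thm:nothing}
Let $n\ge16N$ and $d\ge C(N^2+\ln m)$. There are losses satisfying Assumption~\ref{ass:convex} such that, for every $\rho$-private protocol, some dataset has
\[
\Lambda\ge\frac cN\min\Big\{1,\frac{\sqrt d}m\Big\}\qquad\text{and}\qquad\Pr\Big[\gap(\hat w)\ge\frac1{48}\Big]\ge\frac12.
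\]
\end{theorem}

In this construction, the fair models lie in one of exponentially many spherical caps. The right cap can be identified from a weak linear term in the losses, which creates the margin but is too faint to be read privately. It can also be identified by intersecting sets held by different clients, which reveals too much information.

\begin{theorem}[Smooth losses below the threshold]\label{thm:smoothlower}
Let $0<\mu<L\le1/4$, and let $n$ and $d$ be as in Theorem~\ref{thm:nothing}. There are quadratic losses and a constant $c'=c'(N,\mu,L)>0$ such that, for every $\rho$-private protocol, some dataset satisfies Assumptions~\ref{ass:convex} and~\ref{ass:smooth} and has
\[
\Lambda\ge c'\min\{1,d/m^2\}\qquad\text{and}\qquad\Pr\big[\gap(\hat w)\ge c'\min\{1,d/m^2\}\big]\ge\tfrac12.
\]
This holds even with a trusted server. On these datasets the minimizer of $F$ has $\Psi=0$.
\end{theorem}

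\begin{theorem}[The floor]\label{thm:floor}
Fix $N$ and $\mu\in(0,1/2]$, and let $d\ge N$. There are quadratic losses such that, for every $\rho$-private protocol, some dataset satisfies Assumptions~\ref{ass:convex} and~\ref{ass:smooth} with $L=\mu$, has $\Lambda\ge\mu/(4N^2)$, and gives
\[
\E\Psi(\hat w)\ge(1-o(1))\,\frac{2\rho}{e^{2\rho}-1}\,\Psi_0 .
\]
The $o(1)$ term tends to zero as $m\to\infty$, uniformly in $d$, $\rho$ and the protocol.
\end{theorem}

\subsection{The Thresholds}

For $\Lambda_0>0$, let $\Psi^*(\Lambda_0)$ be the smallest worst-case value of $\E\Psi(\hat w)$ that a $\rho$-private protocol can guarantee over instances with margin at least $\Lambda_0$.

\begin{corollary}[All or nothing]\label{cor:convex}
Under Assumption~\ref{ass:convex}, there are $c,C>0$ depending only on $N$ such that, for $m\ge C$ and $C\ln m\le d\le m^2$,
\begin{align*}
\Psi^*(\Lambda_0)&\ge c&&\text{if }\ \Lambda_0\le c\sqrt d/m,\\
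c/m^2\le\Psi^*(\Lambda_0)&\le C\ln^2m/m^2&&\text{if }\ C\sqrt d/m\le\Lambda_0\le c.
\end{align*}
\end{corollary}

\begin{corollary}\label{cor:smooth}
Fix $N$ and $0<\mu<L\le1/4$, add Assumption~\ref{ass:smooth}, and let $m\to\infty$ with $m\le d\le m^2$. If $\Lambda_0\le c'd/m^2$, then $\Psi^*(\Lambda_0)=\tilde\Theta(d^2/m^4)$. If instead $\Lambda_0m^2/(d\ln^4m)\to\infty$, $\Lambda_0\le\mu/(4N^2)$ and $\rho\to0$, then $\Psi^*(\Lambda_0)=(1+o(1))\Psi_0$.
\end{corollary}

Corollary~\ref{cor:convex} follows from Theorems~\ref{thm:peel}, \ref{thm:nothing} and~\ref{thm:floor}. Corollary~\ref{cor:smooth} follows from Theorems~\ref{thm:chord}, \ref{thm:smoothlower} and~\ref{thm:floor}, letting $\theta\to0$ slowly.

Above either threshold, the best order of $\Psi$ is thus attained, up to logarithms, together with the usual accuracy of private optimization. Below the threshold, the lower bounds hold however much accuracy is given up.

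\section{Privacy Analysis}\label{sec:privacy}

\begin{theorem}
Under Assumption~\ref{ass:convex}, FedPeel and FedChord are $\rho$-private on all datasets, whatever their margin.
\end{theorem}

\begin{proof}
Given the earlier messages, a record of client $i$ affects only the uploads of client $i$. All queried models lie in $\W$, so it suffices to add the costs for one client. FedPeel makes $J_0/2$ calls of cost $\rho/J_0$ and at most $J_1/2$ calls of cost $\rho/J_1$. FedChord makes $T$ uploads at level $s$, each of cost at most $5/(2n^2s^2)=\theta\rho/T$. Its last upload costs $1/(2n^2s_*^2)=(1-\theta)\rho$. \qed
\end{proof}

\section{Limitations and Future Work}\label{sec:limits}

First, the thresholds are tight for a fixed number of clients. Our upper and lower bounds differ by powers of $N$, and we do not know whether the factor $N^3$ in Theorem~\ref{thm:peel} can be removed without smoothness. FedPeel also uses $O(Nm^2\log m)$ rounds, which we have not tried to reduce.

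Second, Theorems~\ref{thm:nothing} and~\ref{thm:smoothlower} use R\'enyi bounds of all orders, through group privacy. We have not proved them for general $(\epsilon,\delta)$-DP. Theorem~\ref{thm:floor} uses only the order $\alpha=2$, so it also applies to budgets amplified by subsampling.

Third, we treat convex training losses and clients of equal size. Test losses, neural networks and the practical performance of the two algorithms are left for future work.

\section{Conclusion}\label{sec:conclusion}

For a fixed number of clients with convex losses, concentrated DP and an untrusted server, the attainable balanced performance fairness changes abruptly with heterogeneity. When the margin exceeds the error of private optimization, the losses can be equalized almost as precisely as they can be reported once, with no further dependence on the dimension. When it falls short, the worst-case variance is a constant for Lipschitz losses, and at least the squared optimization error for smooth, strongly convex losses.

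\appendix
\section{Appendix}\label{sec:appendix}

Table~\ref{tab:notation} collects the notation shared by the proofs. Other symbols are local to each subsection.

\begin{table}[h]
\centering
\caption{Main notation}\label{tab:notation}
\begin{tabular}{ll}
\toprule
$N,\ n,\ d$ & Number of clients, records per client, model dimension\\
$\rho,\ m$ & Privacy budget, and $m=n\sqrt\rho$\\
$v(X,S)$ & Min-max loss of the clients in $S$ over the models in $X$\\
$v^*,\ w^\circ$ & Overall min-max loss, and a model attaining it\\
$\Lambda$ & Heterogeneity margin\\
$\Psi_0$ & $(1-1/N)/(2m^2)$\\
$\osc(y)$ & $\max_iy_i-\min_iy_i$ for $y\in\R^N$\\
$b_i$ & $\mathbf e_i-\frac1N\mathbf 1\in\R^N$, so $\sum_ib_i=0$, $\|b_i\|\le1$ and $\ip{b_i}{b_j}=-1/N$ for $i\ne j$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Proof of Theorem~\ref{thm:peel}}\label{app:peel}

Any $N-1$ of the convex sets $\{F_i\le v^*-\Lambda\}$ intersect, but all $N$ do not. Helly's theorem therefore gives $N\le d+1$. Hence $\tau_0=O(\sqrt{N(d+\ln m)}/m)$, and the hypothesis gives $\Lambda>\tau_0$. Also $\tau_1=O(N\ln m/m)$. With probability at least $1-m^{-2}$, every call to $\Solve$ satisfies~\eqref{eq:solve}, and we work on this event.

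Let $X_k,S_k$ be the values of $X,S$ after $k$ iterations, and put $v_k=v(X_k,S_k)$.

\subsubsection{Key Lemma}
\begin{lemma}\label{lem:invariant}
After $k$ iterations, for $0\le k\le N-1$,
\begin{equation}\label{eq:inv}
F_l(z_i)<v_k\qquad\text{for all }i\in S_k\text{ and all }l\in[N]\setminus\{i\}.
\end{equation}
Moreover, $X_{k+1}\subseteq X_k$ and $v_k\le v_{k+1}\le v_k+9\tau_1$ for $k<N-1$.
\end{lemma}

At the end, $X_{N-1}=\{\hat w\}$ and one client remains. Its loss at $\hat w$ is $v_{N-1}$, and all other losses are smaller by~\eqref{eq:inv}. Since $x_0\in X_0$,
\[
\max_iF_i(\hat w)=v_{N-1}\le v_0+9N\tau_1\le v^*+\tau_0+9N\tau_1 .
\]
Now let $j$ be the client removed from $S_k$, and let $\pi$ be the weights used to remove it. Since $\hat w\in X_k$, Equation~\eqref{eq:solve} gives $\sum_l\pi_lF_l(\hat w)\ge v_k-\tau_1\ge v_{N-1}-9N\tau_1$. Every term $v_{N-1}-F_l(\hat w)$ is nonnegative and $\pi_j\ge1/N$, so
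\[
\frac1N\big(v_{N-1}-F_j(\hat w)\big)\le\sum_l\pi_l\big(v_{N-1}-F_l(\hat w)\big)\le9N\tau_1 .
\]
Thus $\gap(\hat w)\le9N^2\tau_1$. The failure event contributes at most $9m^{-2}$ to $\E\Psi$. \qed

\subsubsection{Proof of Lemma~\ref{lem:invariant}}
For $k=0$ and $l\ne i$, we have $F_l(z_i)\le v^*-\Lambda+\tau_0<v^*\le v_0$. Assume~\eqref{eq:inv} for $k$, and let $x,\hat v,j$ belong to the next iteration. Every $X^t$ lies in $X_k$, because $x$ and the $z_i$ do. Put $V(t)=v(X^t,S_{k+1})$. This function is $2$-Lipschitz, since the losses are $1$-Lipschitz and $\W$ has diameter $2$.

\textbf{Step 1: $F_l(x)\le v_k+\tau_1$ for every $l\in[N]$.} For $l\in S_k$ this follows from~\eqref{eq:solve}. If $l\notin S_k$, then $k\ge1$ and $X_k=\conv\{z_i:i\in S_k\}$, so it follows from~\eqref{eq:inv} and convexity. In particular, $V(1)\le v_k+\tau_1\le\hat v+2\tau_1$.

\textbf{Step 2: $V(0)\ge v_k$.} At any $w\in X^0\subseteq X_k$, some client of $S_k$ has loss at least $v_k$. It is not $j$, because~\eqref{eq:inv} and convexity give $F_j(w)<v_k$.

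\textbf{Step 3: the case $\hat V(0)\le\hat v+7\tau_1$.} Here $v_k\le v_{k+1}=V(0)\le v_k+9\tau_1$. The $z_i$ do not move, so~\eqref{eq:inv} persists.

\textbf{Step 4: the bisection.} The current interval $[t_-,t_+]$ always satisfies $V(t_-)>\hat v+6\tau_1$ and $V(t_+)<\hat v+5\tau_1$. Its length therefore exceeds $\tau_1/2\ge1/(2m)$, so the stopping condition is met within $\lceil\log_22m\rceil$ steps. At that point,
\[
v_{k+1}=V(t)\in[\hat v+3\tau_1,\ \hat v+8\tau_1]\subseteq[v_k+2\tau_1,\ v_k+9\tau_1].
\]
By Step~1, \eqref{eq:inv} and convexity, $F_l(tx+(1-t)z_i)\le v_k+\tau_1<v_{k+1}$ for $l\ne i$. \qed

\subsubsection{Proof of Lemma~\ref{lem:solve}}
We use stochastic gradient descent-ascent~\cite{njls}. Let $Y$ be the product of $X$ and the probability simplex on $S$. Its diameter is at most $3$. Run $T=\lceil m^2\rceil$ rounds. In round $t$ the server holds $y_t=(x_t,\pi_t)\in Y$ and collects full uploads at $x_t$, at level $s=\sqrt{5JT}/m\ge1$. These cost $\rho/(2J)$ in total.

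Let $g_t$ be the projection of $\sum_i\pi_{t,i}\nabla F_i(x_t)$ onto the linear space parallel to $X$, and put $a_t=(g_t,-(F_i(x_t))_{i\in S})$. Then $\|a_t\|\le4\sqrt N$. The uploads give $a_t+\zeta_t$, where $\zeta_t$ is conditionally Gaussian with covariance at most $s^2I$, in at most $k+N$ dimensions. The server adds its own noise to make the covariance exactly $s^2I$. It then lets $y_{t+1}$ be the projection of $y_t-\eta(a_t+\zeta_t)$ onto $Y$. Expanding $\|y_{t+1}-y\|^2$ and summing gives, for every $y\in Y$,
\[
\sum_t\ip{a_t}{y_t-y}\le\frac9{2\eta}+\frac\eta2\sum_t\|a_t+\zeta_t\|^2+\Big|\sum_t\ip{\zeta_t}{y_t-y_1}\Big|+3\Big\|\sum_t\zeta_t\Big\|.
\]
Let $p=k+N+\ln(Jm)$ and $\eta=1/(s\sqrt{Tp})$. The third term involves a martingale with conditionally Gaussian increments of variance at most $9s^2$. By Gaussian tail bounds, with probability at least $1-1/(2Jm^2)$ we have $\sum_t\|\zeta_t\|^2=O(Ts^2p)$, and the last two terms are $O(s\sqrt{Tp})$. The whole right-hand side is then $O(s\sqrt{Tp})$.

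Return the average $(x,\pi)$ of the $y_t$. By convexity, for every $y=(w,\pi')\in Y$,
\[
\sum_i\pi'_iF_i(x)-\sum_i\pi_iF_i(w)\le\frac1T\sum_t\ip{a_t}{y_t-y}=O(\sqrt{Jp}/m).
\]
This is the first part of~\eqref{eq:solve}. Finally, collect loss uploads at $x$ at level $\sqrt J/m$, at cost $\rho/(2J)$, and let $\hat v$ be their maximum over $S$. With probability at least $1-1/(2Jm^2)$ it is within $O(\sqrt{Jp}/m)$ of $\max_{i\in S}F_i(x)$. The second part follows, because $v(X,S)$ lies between the two terms in the first part. \qed

\subsection{Proof of Theorem~\ref{thm:chord}}\label{app:chord}

Constants in this subsection may depend on $\mu$ and $L$. Let $g_i=\nabla F_i(w^\circ)$ and $\gamma=\sqrt{2\mu\Lambda}$. By Proposition~\ref{prop:margin}, $F_i(w^\circ)=v^*$ for all $i$. The Lipschitz bound gives $\Lambda\le2$ and $\mu\le1$, so $\gamma\le2$.

\subsubsection{Key Lemma}
\begin{lemma}\label{lem:inverse}
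Suppose $\|\tilde g_i-g_i\|\le\gamma/4$ for all $i$. For every $y\in\R^N$ there is a vector $u$ with $\|u\|\le2\osc(y)/\gamma$ such that $y_i+\ip{\tilde g_i}{u}$ is the same for all $i$.
\end{lemma}

Note that $s_*\le1/m\le s$. With probability at least $1-m^{-3}$, every loss noise has magnitude at most $e_0=Cs\sqrt\ell\ge1/m$, and every gradient noise has norm at most $e_1=Cs\sqrt{d+\ell}$. We work on this event and put
\[
\delta=e_0+e_1^2/(2\mu)=O(\ell^2\mathcal E/\theta).
\]

\textbf{Step 1: training.} Let $\Phi=\max_iF_i$, and let $M$ be the function minimized in line~\ref{ln:prox}. The noise changes each linearization by at most $e_0+e_1\|w-x\|\le\delta+\frac\mu2\|w-x\|^2$. Smoothness and strong convexity then give
\[
\Phi(w)-\delta\le M(w)\le\Phi(w)+\delta+L\|w-x\|^2 .
\]
Compare the minimizer $x^+$ of $M$ with $w=x+\frac{\mu}{4L}(w^\circ-x)$, and use $\|x-w^\circ\|^2\le\frac2\mu(\Phi(x)-v^*)$. This yields
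\[
\Phi(x^+)-v^*\le\Big(1-\frac\mu{8L}\Big)(\Phi(x)-v^*)+2\delta .
\]
Since $\Phi(0)-v^*\le1$, after $T_1$ steps we have $\Phi(x)-v^*\le1/m+16L\delta/\mu\le17L\delta/\mu$. At line~\ref{ln:freeze}, therefore, $\|x-w^\circ\|\le r_0:=\sqrt{34L\delta}/\mu$.

\textbf{Step 2: part (b).} Take $\theta=1/2$ and use the uploads of line~\ref{ln:freeze}. The variant outputs a point $w\in\W$ with $\|w-x\|\le r_0$ that minimizes the oscillation of $(\tilde y_i+\ip{\tilde g_i}{w-x})_i$. On this set, each entry differs from $F_i(w)$ by at most $e_0+e_1r_0+Lr_0^2/2=O(\delta)$. The set contains $w^\circ$, whose gap is zero, so the output has gap $O(\delta)$.

\textbf{Step 3: the frozen gradients are accurate.} For part (a), put $\varepsilon=\theta/(me_0)\le1/2$. Then $1/\varepsilon=O(\ell/\theta^{3/2})$ and $T_2=O(1/\varepsilon)$. Since $\delta/\varepsilon^2=O((\ell/\theta)^4\mathcal E)$, a large enough constant in the hypothesis makes $\sqrt\delta/(\varepsilon\gamma)$ as small as we wish. Consequently $r:=4r_0+16T_2e_0/\gamma$ satisfies
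\[
r=O(\sqrt\delta),\qquad r\le1/2,\qquad e_1+2Lr\le\varepsilon\gamma/4 .
\]
The ball $\mathcal B$ of radius $r$ around $w^\circ$ thus lies in $\W$, and
\begin{equation}\label{eq:frozen}
\|\nabla F_i(w)-\tilde g_i\|\le\varepsilon\gamma/4\qquad\text{for all }w\in\mathcal B .
\end{equation}
In particular, Lemma~\ref{lem:inverse} applies.

\textbf{Step 4: the steps shrink.} Let $x_t$ be the model at the start of equalizing step $t$, and let $\zeta_t\in\R^N$ be the noise in that step. By~\eqref{eq:frozen}, the vector $(\tilde y_i+\ip{\tilde g_i}{w^\circ-x_0})_i$ of step $0$ has oscillation at most $2e_0+\varepsilon\gamma r_0/2$. Correcting $w^\circ-x_0$ by Lemma~\ref{lem:inverse} shows that $\|u_0\|\le\frac32r_0+4e_0/\gamma$. Whenever $x_t$ and $x_t+u_t$ lie in $\mathcal B$, Equation~\eqref{eq:frozen} gives
\begin{equation}\label{eq:step}
F_i(x_t+u_t)=c_t-\zeta_{t,i}+R_{t,i},\qquad|R_{t,i}|\le\varepsilon\gamma\|u_t\|/4,
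\end{equation}
where $c_t$ does not depend on $i$. The next uploads then have oscillation at most $4e_0+\varepsilon\gamma\|u_t\|/2$, so $\|u_{t+1}\|\le\frac12\|u_t\|+8e_0/\gamma$. By induction,
\[
\|u_t\|\le\tfrac32r_02^{-t}+16e_0/\gamma,
\]
and all iterates stay within $r_0+\sum_t\|u_t\|\le r$ of $w^\circ$.

\textbf{Step 5: the last step.} For $t=T_2-1$ we get $|R_{t,i}|\le\varepsilon/m+4\varepsilon e_0\le5\theta/m$. The variance of the $N$ entries of $\zeta_t$ has expectation $(1-1/N)s_*^2=\Psi_0/(1-\theta)$. Equation~\eqref{eq:step}, the triangle inequality and the bound $\Psi\le9$ on the failure event give
\[
\E\Psi(\hat w)\le\Big(\sqrt{\Psi_0/(1-\theta)}+5\theta/m\Big)^2+9m^{-3}\le(1+C\theta)\Psi_0 .
\]
Here we used $\Psi_0\ge1/(4m^2)$, and $1/m\le\theta$, which follows from the hypothesis.

Since $w^\circ$ is interior, there is a probability vector $\pi$ with $\sum_i\pi_ig_i=0$. Smoothness gives $\sum_i\pi_iF_i(\hat w)\le v^*+Lr^2/2$. By~\eqref{eq:step}, $\gap(\hat w)=O(e_0)$, and hence $\max_iF_i(\hat w)\le v^*+O(\delta)$. \qed

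\subsubsection{Proof of Lemma~\ref{lem:inverse}}
Let $\pi'$ be a probability vector with $\pi'_j=0$ for some $j$. Evaluate $\sum_i\pi'_iF_i$ at a model attaining $v(\W,[N]\setminus\{j\})$. The result is at most $v^*-\Lambda$. By strong convexity at $w^\circ$, it is at least $v^*-\|\sum_i\pi'_ig_i\|^2/(2\mu)$. Hence $\|\sum_i\pi'_ig_i\|\ge\gamma$.

Take a probability vector $\pi$ with $\sum_i\pi_ig_i=0$, and any $a\ne0$ with $\sum_ia_i=0$. Let $t\ge0$ be the largest number for which $\pi+ta$ is a probability vector. That vector has a zero entry, so $t\|\sum_ia_ig_i\|\ge\gamma$, while $t\|a\|_1\le2$. Therefore
\begin{equation}\label{eq:ell1}
\Big\|\sum_ia_i\tilde g_i\Big\|\ge\Big(\frac\gamma2-\frac\gamma4\Big)\|a\|_1=\frac\gamma4\|a\|_1 .
\end{equation}
The Gram matrix of the $\tilde g_i$ is thus positive definite on $\mathbf 1^\perp$. So there is $a\perp\mathbf 1$ such that $u=\sum_ia_i\tilde g_i$ makes $(y_i+\ip{\tilde g_i}u)_i$ a multiple of $\mathbf 1$. Taking the inner product with $a$ and using~\eqref{eq:ell1},
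\[
\|u\|^2=-\sum_ia_iy_i\le\tfrac12\|a\|_1\osc(y)\le2\|u\|\osc(y)/\gamma .
\]
This proves the lemma. \qed

\subsection{Proofs of Theorems~\ref{thm:nothing} and~\ref{thm:smoothlower}}\label{app:below}

Write $w=(x,z)\in\R^{d-N}\times\R^N$, and let $K=\lfloor e^{(d-N)/256}\rfloor$. Hoeffding's inequality for random sign vectors and a union bound give unit vectors $u_1,\dots,u_K\in\R^{d-N}$ with pairwise inner products at most $1/8$. Put
\[
h=\Big\lfloor\min\Big\{\frac{\sqrt{\ln K}}{4N\sqrt\rho},\ \frac n{16N}\Big\}\Big\rfloor,\qquad a=\frac hn .
\]
The hypotheses on $n$ and $d$ give $K\ge(20Nm)^3$ and $h\ge1$. Hence
\begin{equation}\label{eq:a}
\frac cN\min\{1,\sqrt d/m\}\le a\le\frac1{16N}.
\end{equation}
If two datasets differ in at most $Nh$ records, their transcript laws satisfy $D_2(P'\|P)\le2\rho N^2h^2\le\frac18\ln K$. By the Cauchy--Schwarz inequality, every event $E$ then has
\begin{equation}\label{eq:change}
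P'(E)\le K^{1/16}\sqrt{P(E)} .
\end{equation}

\subsubsection{Key Lemma}
\begin{lemma}\label{lem:disj}
There is a distribution on pairs $A,Y\subseteq[K]$ that have exactly one common element $k^\star$, with the following property. Suppose the data of clients $1,\dots,N-1$ are a function of $A$, and the data of client $N$ are a function of $Y$. Then any guess $\hat k$ computed from a $\rho$-private transcript has $\Pr[\hat k=k^\star]\le5Nm/\sqrt K$.
\end{lemma}

\subsubsection{Proof of Theorem~\ref{thm:nothing}}
\textbf{Step 1: the instance.} For $A\subseteq[K]$, let $\phi_A(x)=\max\{0,\max_{k\in A}\ip{u_k}x-3/4\}$. This function is convex and $1$-Lipschitz, with values in $[0,1/4]$ on the unit ball. The caps $\{x:\|x\|\le1,\ \ip{u_k}x>3/4\}$ are disjoint, because $\|u_k+u_l\|\le3/2$ for $k\ne l$.

A record of a client $i<N$ is a pair $(A,u)$ with $u\in\{0,u_1,\dots,u_K\}$. A record of client $N$ is a set $Y\subseteq[K]$. With $\bar z=\frac1{N-1}\sum_{i<N}z_i$ and $A^c=[K]\setminus A$, define
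\[
F_i(w,(A,u))=\tfrac18+\phi_{A^c}(x)-\ip ux+z_i-\bar z,\qquad F_N(w,Y)=\phi_Y(x).
\]
After division by $3$, these losses satisfy Assumption~\ref{ass:convex}. We postpone that division to the end.

Draw $(A,Y)$ from Lemma~\ref{lem:disj}. Client $N$ holds $n$ copies of $Y$. Every other client holds $h$ copies of $(A,u_{k^\star})$ and $n-h$ copies of $(A,0)$. Writing $t=\ip{u_{k^\star}}x$, the mean loss of the first $N-1$ clients is
\[
H(w)=\tfrac18+\phi_{A^c}(x)-at .
\]

\textbf{Step 2: the margin.} If $t\le7/8$, then $H\ge\frac18-\frac78a$. If $t>7/8$, then $F_N>\frac18$. Hence $v^*\ge\frac18-\frac78a$. Without client $N$, the model $(u_{k^\star},0)$ gives every loss the value $\frac18-a$. Without a client $i<N$, the model $(0,\mathbf e_i)$ has largest loss $\max\{0,\frac18-\frac1{N-1}\}\le\frac18-2a$. Therefore $\Lambda\ge a/8$.

\textbf{Step 3: a fair model reveals $k^\star$.} If $t\le3/4$, then $\phi_Y(x)\le\phi_{A^c}(x)$, because $Y\setminus\{k^\star\}\subseteq A^c$. In that case
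\[
\gap(w)\ge H(w)-F_N(w)\ge\tfrac18-a\ge\tfrac1{16}.
\]
Let $\hat k$ be the index of the cap containing the $x$-part of $\hat w$, if there is one. Then $\gap(\hat w)<1/16$ implies $\hat k=k^\star$.

\textbf{Step 4: $k^\star$ stays hidden.} Replace every record $(A,u_{k^\star})$ by $(A,0)$. This changes at most $Nh$ records, and Lemma~\ref{lem:disj} applies to the new dataset. Apply~\eqref{eq:change} for each $(A,Y)$ and average by Jensen's inequality. On the original dataset,
\[
\Pr[\hat k=k^\star]\le K^{1/16}\big(5Nm/\sqrt K\big)^{1/2}=(5Nm)^{1/2}K^{-3/16}\le\tfrac12 .
\]
Some fixed pair $(A,Y)$ satisfies the same bound. Dividing the losses by $3$ and using~\eqref{eq:a} completes the proof. \qed

\subsubsection{Proof of Lemma~\ref{lem:disj}}
We adapt the information argument for set disjointness~\cite{bjks}. Independently for each $k\in[K]$, draw a uniform owner $o_k\in\{\mathsf A,\mathsf Y\}$ and a uniform bit $\beta_k$. Put $k$ in its owner's set if $\beta_k=1$, and in neither set otherwise. Call this the null distribution. The distribution in the lemma is obtained by adding a uniform $k^\star$ to both sets.

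Condition on the owners $o$, and let $P$ be the null law of the transcript $\Pi$. By group privacy, the Kullback--Leibler divergence between the transcript laws of any two datasets is at most $\rho(Nn)^2=N^2m^2$. The bits are independent, so
\[
\sum_kI(\beta_k;\Pi)\le I(\beta;\Pi)\le N^2m^2 .
\]
Let $\delta_k$ be the total variation distance between the laws of $\Pi$ given $\beta_k=0$ and given $\beta_k=1$. Pinsker's inequality gives $I(\beta_k;\Pi)\ge\delta_k^2/2$, and hence
\begin{equation}\label{eq:avg}
\frac1K\sum_k\delta_k\le Nm\sqrt{2/K}.
\end{equation}

Let $P_k^{st}$ be the transcript law when the indicators of $k\in A$ and $k\in Y$ are overwritten by $s$ and $t$. It does not depend on $o_k$. Each message depends on the data of at most one client, so the density of the transcript is a function of $(A,\Pi)$ times a function of $(Y,\Pi)$. Given $o$, the sets $A$ and $Y$ are independent. Averaging over them preserves the product form, so the densities satisfy $P_k^{00}P_k^{11}=P_k^{10}P_k^{01}$.

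Put $r_1=P_k^{10}/P_k^{00}$ and $r_2=P_k^{01}/P_k^{00}$. Integrating $(1-r_1r_2)_+\le(1-r_1)_++(1-r_2)_+$ against $P_k^{00}$ gives
\[
\TV(P_k^{00},P_k^{11})\le\TV(P_k^{00},P_k^{10})+\TV(P_k^{00},P_k^{01})=2\,\E_{o_k}\delta_k .
\]
Also $\TV(P,P_k^{00})=\delta_k/2$ and $\sum_kP(\hat k=k)\le1$. Averaging over $o$ and using~\eqref{eq:avg},
\[
\Pr[\hat k=k^\star]=\E_o\frac1K\sum_kP_k^{11}(\hat k=k)\le\frac1K+\frac52Nm\sqrt{2/K}\le\frac{5Nm}{\sqrt K}.
\]
This proves the lemma. \qed

\subsubsection{Proof of Theorem~\ref{thm:smoothlower}}
Let $\lambda_1=L$, $\lambda_i=\mu$ for $i>1$, and $\gamma=(L-\mu)a/4$. For a record $\xi\in\{0,u_1,\dots,u_K\}$, define
\[
F_i(w,\xi)=\frac{\lambda_i}2\big(\|w\|^2-2\ip\xi x+a^2\big)+\gamma\ip{b_i}z .
\]
These losses satisfy Assumption~\ref{ass:convex}, since $L\le1/4$. Give every client $h$ copies of $u_k$ and $n-h$ zeros. With $w^\circ=(au_k,0)$, the client losses are
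\[
F_i(w)=\frac{\lambda_i}2\|w-w^\circ\|^2+\gamma\ip{b_i}z .
\]
All of them vanish at $w^\circ$, and their mean is positive elsewhere. So $w^\circ$ minimizes $F$, it is the min-max model, $v^*=0$, and Assumption~\ref{ass:smooth} holds. At the model $(au_k,\gamma b_i/(LN))$, every client other than $i$ has loss at most $-\gamma^2/(2LN^2)$. Hence $\Lambda\ge(L-\mu)^2a^2/(32LN^2)$.

Minimizing over $z$ gives
\[
F_1(w)-F_2(w)\ge\frac{L-\mu}2\|x-au_k\|^2-\frac{\gamma^2}{L-\mu}.
\]
Thus $\gap(\hat w)\ge(L-\mu)a^2/16$ outside the event $E_k$ that the $x$-part of $\hat w$ is within $a/2$ of $au_k$. The events $E_k$ are disjoint, so on the all-zero dataset one of them has probability at most $1/K$. By~\eqref{eq:change}, this event has probability at most $K^{-7/16}\le1/2$ on the dataset built from the corresponding $u_k$. Equation~\eqref{eq:a} completes the proof. Only the privacy of $\hat w$ was used, so the server may be trusted. \qed

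\subsection{Proof of Theorem~\ref{thm:floor}}\label{app:floor}

\textbf{Step 1: the instance.} Pad the $b_i$ with zeros so that they lie in $\R^d$. For $\xi\in\{0,1\}$, let
\[
F_i(w,\xi)=q_i(w)+\xi,\qquad q_i(w)=\frac\mu2\|w\|^2+\mu\ip{b_i}w .
\]
These losses satisfy Assumption~\ref{ass:convex}. The functions $q_i$ have min-max value $0$, and evaluating them at $b_i/N$ shows that their margin is at least $\mu/(2N^2)$.

Let $\eta=\mu/(8N^2)$ and $H=\lfloor\eta n/2\rfloor$. For $k\in\mathbb Z^N$, give client $i$ exactly $\lfloor n/2\rfloor+\bar k_i$ ones followed by zeros, where $\bar k_i$ is $k_i$ truncated to $[-H,H]$. The client means then lie in an interval of length $\eta$. Proposition~\ref{prop:margin} gives $\Lambda\ge\mu/(4N^2)$. Comparing $w^\circ$ with $0$ gives $\frac\mu2\|w^\circ\|^2\le\eta$, so Assumption~\ref{ass:smooth} holds.

\textbf{Step 2: orthogonal scores.} Draw the $k_i$ independently, with probabilities proportional to $e^{-|k_i|/r}$, where $r=\sqrt{m/\rho}$. Let $P(k,\Pi)$ be the joint density of $k$ and the transcript. By privacy, all transcript laws have the same null sets. Define
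\[
S_j=\frac{P(k-\mathbf e_j,\Pi)}{P(k,\Pi)}-1 .
\]
A change of the summation variable shows that, for every function $\varphi$ of at most linear growth in $k$,
\begin{equation}\label{eq:shift}
\E[\varphi(k,\Pi)S_j]=\E[\varphi(k+\mathbf e_j,\Pi)-\varphi(k,\Pi)] .
\end{equation}
In particular, $\E S_j=0$. As in Lemma~\ref{lem:disj}, $P(k,\Pi)$ is a product of factors that each involve only one $k_i$. For $i\ne j$ this gives
\[
(1+S_i)(1+S_j)=\frac{P(k-\mathbf e_i-\mathbf e_j,\Pi)}{P(k,\Pi)},
\]
which has mean $1$. Hence $\E S_iS_j=0$.

The ratio of the prior probabilities of $k-\mathbf e_j$ and $k$ has mean $1$ and lies in $[e^{-1/r},e^{1/r}]$. The two datasets differ in at most one record, so $D_2\le2\rho$. Since $r^{-2}=\rho/m$,
\[
\E S_j^2\le\chi:=\big(1+(e^{1/r}-1)^2\big)e^{2\rho}-1=(1+o(1))(e^{2\rho}-1).
\]

\textbf{Step 3: Bessel's inequality.} Let $y_i=q_i(\hat w)+k_i/n$ and $\bar y=\frac1N\sum_iy_i$. By~\eqref{eq:shift}, $\E[(y_i-\bar y)S_j]=(\mathbf 1_{i=j}-1/N)/n$. The $S_j$ are orthogonal, so
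\[
\E(y_i-\bar y)^2\ge\sum_j\frac{(\mathbf 1_{i=j}-1/N)^2}{n^2\chi}=\frac{1-1/N}{n^2\chi}.
\]

\textbf{Step 4: truncation.} Up to a common constant, $F_i(\hat w)=y_i-(k_i-\bar k_i)/n$. Since $H/r=\Theta(\sqrt m)$,
\[
\E(k_i-\bar k_i)^2=e^{-H/r}\,\E k_i^2=O(me^{-H/r}/\rho)=o(1/\rho).
\]
The triangle inequality in $L^2$ now gives
\[
\E\Psi(\hat w)\ge(1-o(1))\frac{1-1/N}{n^2(e^{2\rho}-1)}=(1-o(1))\frac{2\rho}{e^{2\rho}-1}\Psi_0
\]
on average over $k$, and hence for some $k$. \qed

\section{Related Work}\label{sec:related}

Balanced performance fairness was introduced by Li et al.~\cite{qffl}. Without privacy, it has been pursued through variance penalties~\cite{vred} and min-max objectives~\cite{mohri}. The link between equal losses, Pareto optimality and min-max models behind Proposition~\ref{prop:margin} is known~\cite{martinez}. Our question, fairness measure and trust model come from FedFDP~\cite{fedfdp}. Optimal rates for the \emph{average} loss with an untrusted server were studied by Lowy and Razaviyayn~\cite{lowy}.

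Among works on privacy and fairness, Cummings et al.~\cite{cummings} show that exact fairness conflicts with pure DP and nontrivial accuracy. Tran et al.~\cite{tran} trace the unequal effect of particular mechanisms to differences in curvature between groups. The instance of Theorem~\ref{thm:smoothlower} uses this effect, and our results show when it binds every algorithm and when it can be cancelled. Mangold et al.~\cite{mangold} bound the change in group fairness caused by privacy by $\tilde O(\sqrt d/n)$ for strongly convex objectives. Private worst-group optimization~\cite{zhou,cairney} targets the largest loss, which does not by itself control how far below it the other losses lie. Jagielski et al.~\cite{jagielski} obtain dimension-free group fairness by private post-processing, but their final classifier uses group membership. Xue and Yu~\cite{xue} study demographic disparity under federated DP. In contrast, we output one model from the original class, shared by all clients. We are not aware of an earlier dimension-free bound on $\Psi$ in this setting, or of a threshold in the heterogeneity.

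Several of our tools are standard. Lemma~\ref{lem:solve} is the saddle-point method of~\cite{njls} with Gaussian noise, and FedChord combines methods from~\cite{nesterov,kelley}. Lemma~\ref{lem:disj} follows the approach of Bar-Yossef et al.~\cite{bjks}, with the idea of McGregor et al.~\cite{mcgregor} that privacy limits the information in a transcript. Equation~\eqref{eq:change} is used in a packing argument of the kind given in~\cite{bun}. The proof of Theorem~\ref{thm:floor} is a finite-difference Cram\'er--Rao argument in the style of~\cite{chapman,bz}, and related van Trees bounds have been applied to private federated estimation~\cite{auddy}. The new ingredients are the peeling procedure, the use of the margin to control the equalizing steps in Lemma~\ref{lem:inverse}, and the instances that keep a margin as large as the optimization error while hiding every fair model.

\end{document}
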